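# Lower Bounds for Lock-Free Asynchronous Stochastic Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous stochastic quasi-Newton method AsySQN locks its shared iterate, and its authors attribute its limited speedup to this lock. Many first-order methods can drop such a lock. We show that a Newton-type method which does so can lose its insensitivity to conditioning. We consider quadratic finite sums with nondegenerate sampling noise, an even number of threads, epochs of at least logarithmic length, and a worst-case thread schedule that is independent of the samples. On a two-dimensional problem with condition number $\kappa$, every rule for choosing a step size and a positive semidefinite preconditioner once per epoch needs $\Omega(\sqrt\kappa)$ lock-free updates to reduce the expected error by a factor of four, provided that this error stays within a constant factor of its initial value. With the lock, $O(\log\kappa)$ updates suffice. We also find the optimal rate for each individual Hessian $A$. For least squares with Gaussian moments, $P$ threads and batch size $b$, the best fixed preconditioner needs asymptotically $\Theta(\sqrt{P\Phi(A)/b})$ updates per constant-factor reduction, once this number exceeds a constant multiple of the cost with the lock. The quantity $\Phi(A)$ is an explicit function of the canonical correlations between groups of features.

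## 1. Introduction

Stochastic quasi-Newton methods are designed for ill-conditioned problems. They multiply a stochastic gradient by an estimate of the inverse Hessian [2], and with variance reduction [3] they converge linearly [4, 5]. Their model is Newton's method, whose behavior does not depend on the choice of coordinates.

Tong, Liang, Cai, Zhu and Bi [1] introduced an asynchronous shared-memory version, AsySQN. They give a linear convergence analysis, and they report that the method is insensitive to conditioning. Its updates are dense, so their implementation locks the shared vector. They identify the resulting waiting time as a reason why the speedup is less than linear. The obvious next improvement is to remove the lock, as Hogwild! [6] does for stochastic gradient descent. This paper determines what that improvement costs on quadratic problems.

**Table 1.** Number of updates for least squares with Gaussian moments. There are $P$ threads, the delay is $P-1$, the batch size is $b$, and a full gradient is computed every $K$ updates. The quantities $R$ and $\Phi$ are defined in Section 3.1. The first four rows give the asymptotic cost of a constant-factor reduction of the expected error, and the last row gives the cost of the first reduction by four. The lower bounds need $P$ even and epochs of at least logarithmic length. Rows 3 and 4 also need the displayed quantity to be at least $12P$.

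| Lock | Preconditioner | Updates | Theorem |
|---|---|---|---|
| yes | inverse Hessian | $O(K+d/b)$ | 4.7 |
| no | inverse Hessian | $O(K+d/b+\sqrt{P\Phi/b})$ | 4.7 |
| no | any fixed matrix | $\Omega(\sqrt{P\Phi/b})$ | 4.6 |
| no | adaptive, preconditioned condition number at most $\chi$ | $\Omega(\sqrt{P\Phi/b}/\chi)$ | 4.6 |
| no | any adaptive rule whose error grows by at most a factor $B$ | $\Omega(R\sqrt{P/(bB)})$ | 4.5 |

Without a lock, a thread may read some coordinates of an update and miss others. Such inconsistent reads go back to Chazan and Miranker [7], who showed that chaotic execution can destroy the convergence of a linear iteration. Convergence rates under inconsistent reads are known for coordinate, gradient and variance-reduced methods [8–11]. Those analyses use the Euclidean norm, in which deleting coordinates of an update makes it shorter. For randomized Gauss–Seidel, Avron, Druinsky and Gupta [12] obtain weaker upper bounds under inconsistent reads than under consistent ones, and Carson and Ma [13] give a recent analysis. Consistency is not always an advantage: Coleman [14] reports experiments in which inconsistent reads are the more stable.

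Lower bounds are known for stale gradients [15, 16] and for the parallelism of asynchronous coordinate descent [17]. They do not allow an arbitrary preconditioner. We know of no earlier lower bound that separates the two read models for all preconditioners.

### 1.1 Contributions

Our main theorem applies to every Hessian and to every rule that selects a positive semidefinite matrix once per epoch. This includes L-BFGS with any memory, BFGS, DFP, and rules that know the solution. Under nondegenerate sampling noise, such a rule either is slow or lets its expected error become large. We then remove the second alternative for fixed preconditioners and for accurate adaptive ones. In the regime where the lock matters, the inverse Hessian matches the bound for fixed preconditioners up to an absolute constant. Table 1 lists the results and their conditions.

The lower bounds come from a feedback loop. A Newton-type step is long in directions of low curvature. If only some of its coordinates are visible, the point that is read lies far away in a direction of high curvature. The stochastic gradient there is noisy, and the preconditioner turns the noise into a longer step of the first kind. We show that a matrix which avoids this loop moves the mean iterate only slowly in the low-curvature direction.

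### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For $A\succ0$, let $\|x\|_A^2=x^TAx$ and let $\kappa(A)$ be the condition number. For a random vector, $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$.

## 2. Algorithm

The problem is to minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$. The average of the losses in a mini-batch $S$ is denoted by $f_S$.

### 2.1 Review of AsySQN

We use the additive form of the method that is analyzed in [1, Section 3.1]. During epoch $k$, a step size $\eta_k>0$, a matrix $H_k$ and a snapshot $w_k$ are held fixed. Each of $P$ threads makes $L$ updates. In update $t$, a thread reads a vector $\hat x_t$, draws a fresh mini-batch $S_t$, and adds

$$\Delta_t=-\eta_kH_k\big(\nabla f_{S_t}(\hat x_t)-\nabla f_{S_t}(w_k)+\nabla f(w_k)\big)\tag{1}$$

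to the shared vector. All updates finish before the next epoch starts. Let $z_k$ be the shared vector at the start of epoch $k$.

In AsySQN, the step size is constant and $H_k$ is an L-BFGS matrix. The snapshot is renewed every $m$ epochs, that is, every $K=mLP$ updates:

$$w_k=z_{m\lfloor k/m\rfloor}.\tag{2}$$

Our lower bounds allow more freedom. A *rule* chooses $\eta_k$, $w_k$ and a symmetric $H_k\succeq0$ as any measurable function of the losses, the history before epoch $k$, and independent random choices.

### 2.2 The lock-free scheme

Without the lock, only reads and additions of single coordinates are atomic. We use the perturbed-iterate description of [10], and we number the updates in the order in which their reads finish, as in [11]. With $x_0=z_0$,

$$x_{t+1}=x_t+\Delta_t,\qquad \hat x_t=x_t-\sum_{j=\max(0,t-\tau)}^{t-1}D_{t,j}\Delta_j.\tag{3}$$

The diagonal $0/1$ matrix $D_{t,j}$ marks the coordinates of update $j$ that read $t$ misses. It is zero if $j$ belongs to an earlier epoch, so we may assume that the delay satisfies $1\le\tau\le LP$. With the lock, every $D_{t,j}$ is $0$ or $I$.

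The family $(D_{t,j})$ is the *schedule*. It may be random, but it is independent of the mini-batches and of the random choices of the rule.

### 2.3 The relay schedule

Let $P=2h$, and fix a sign matrix $J$. Divide the threads into two teams of size $h$. An epoch consists of $N=2L$ stages, numbered $0,\dots,N-1$, which the teams perform alternately. Let $U_t$ be the sum of the $h$ updates of stage $t$, and put $X_0=z_k$ and $X_{t+1}=X_t+U_t$. Then $z_{k+1}=X_N$.

In stage $0$, the active team reads $Y_0=X_0$. For $t\ge1$, the team of stage $t$ reads while the other team writes $U_{t-1}$. Draw an independent uniform sign $\xi_t$. At coordinate $i$, the writers go first if $\xi_tJ_{ii}=1$, and the readers go first otherwise. Every reader therefore obtains

$$Y_t=X_{t-1}+\tfrac12(I+\xi_tJ)U_{t-1}.\tag{4}$$

This is a legal execution in which every thread visits the coordinates in the order $1,\dots,d$. Its delay is $\tau=P-1$.

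## 3. Preliminaries

### 3.1 Definitions

We measure progress by the relative expected error

$$e_k=\frac{E[f(z_k)-f^*]}{f(z_0)-f^*}.$$

For $A\succ0$ and a sign matrix $J$, let $Q=A^{1/2}JA^{-1/2}$. Define

$$R=R(A)=\max_J\|Q\|,\qquad \Phi=\Phi(A)=\max_J\|Q\|_F^2=\max_J\operatorname{tr}(JAJA^{-1}).$$

Thus $R$ is the unconditional constant of the coordinate basis in the norm $\|\cdot\|_A$. We have $1\le R\le\sqrt{\kappa(A)}$ and $\max(d,R^2)\le\Phi\le dR^2$. Neither quantity changes when individual coordinates are rescaled.

Both have a statistical meaning. View $A$ as a covariance matrix, and let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations [18] between the two groups of coordinates defined by $J$. A change of basis within each group reduces $A$ to a direct sum of ones and blocks $\left(\begin{smallmatrix}1&\rho_i\\ \rho_i&1\end{smallmatrix}\right)$. On such a block, the squared singular values of $Q$ are $(1+\rho_i)/(1-\rho_i)$ and its reciprocal. Hence

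$$\|Q\|^2=\frac{1+\rho_1}{1-\rho_1},\qquad \|Q\|_F^2=d+4\sum_i\frac{\rho_i^2}{1-\rho_i^2}.\tag{5}$$

The last sum is the Lawley–Hotelling trace.

**Lemma 3.1.**

1. For every sign matrix and every $x$, we have $\|x\|/R\le\|Qx\|\le R\|x\|$.
2. If $\Lambda$ is diagonal with entries in $[-c,c]$, then $A^{1/2}\Lambda A^{-1/2}$ has spectral norm at most $cR$ and Frobenius norm at most $c\sqrt\Phi$.
3. If $\|Q\|=R>1$, there are orthonormal vectors $u,v$ with $Qv=Ru$ and $Qu=v/R$.

*Proof.* Part 1 follows from $Q^2=I$. Part 2 holds because $\Lambda$ is $c$ times a convex combination of sign matrices. For part 3, take unit singular vectors with $Qv=Ru$ and $Q^Tu=Rv$. Then $Qu=v/R$. The number $u^TQu$ equals both $u^Tv/R$ and $Ru^Tv$, so $u^Tv=0$. ∎

### 3.2 Assumptions

**Assumption 1.** Each $f_i$ is a convex quadratic with Hessian $A_i$, and $A=\nabla^2f\succ0$. The mini-batches are independent and identically distributed, and their Hessians satisfy $E[A_S]=A$.

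**Assumption 2.** There are constants $0<\sigma_1\le\sigma_2$ such that, for all $x,y$,

$$\sigma_1^2\|x\|_A^2\|y\|_A^2\le\operatorname{Var}(x^TA_Sy)\le\sigma_2^2\|x\|_A^2\|y\|_A^2.$$

The lower bounds use only the left inequality, and the upper bound uses only the right one.

For example, suppose that $A_i=a_ia_i^T$, where the features $a_i$ have the moments of $N(0,A)$ up to order four. Then

$$\operatorname{Var}(x^TA_iy)=\|x\|_A^2\|y\|_A^2+(x^TAy)^2.$$

Sampling $b$ indices with replacement gives $\sigma_1^2=1/b$ and $\sigma_2^2=2/b$.

A finite data set with these moments exists for every $A$. Take $a_i=A^{1/2}g_i$, where $g_i$ runs through the $6^d$ ways of choosing each entry from the list $(\sqrt3,-\sqrt3,0,0,0,0)$. To obtain strongly convex losses, as assumed in [1], take instead

$$A_i=\tfrac12(A+a_ia_i^T).\tag{6}$$

Then $\sigma_1^2=1/(4b)$, $\sigma_2^2=1/(2b)$, and $\frac12A\preceq A_i\preceq\frac{1+3d}2A$.

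## 4. Convergence Analysis

Assumptions 1 and 2 hold throughout this section. For the lower bounds we use the *normalized coordinates* $x\mapsto A^{1/2}(x-x^*)$, in which $f(x)-f^*=\frac12\|x\|^2$.

Consider one epoch of the relay schedule, and condition on its starting point and on the choice $(\eta,H,w)$. Put

$$G=h\eta A^{1/2}HA^{1/2},\qquad \nu=\sigma_1^2/h,\qquad \Gamma=\tfrac12\sqrt\nu\,\|QG\|_F.$$

Equations (1) and (4) become

$$U_t=-G(Y_t+\zeta_t),\qquad Y_t=X_{t-1}+\tfrac12(I+\xi_tQ)U_{t-1},\tag{7}$$

with $Y_0=X_0$. Here $\zeta_t$ is the average of $h$ conditionally independent sampling errors. Given everything before the mini-batches of stage $t$ are drawn, it has mean zero and covariance at least $\nu\|Y_t-w\|^2I$.

**Lemma 4.1.** Define polynomials by $\psi_{-1}=\psi_0=1$ and

$$\psi_{t+1}(\gamma)=\psi_t(\gamma)-\tfrac\gamma2\big(\psi_t(\gamma)+\psi_{t-1}(\gamma)\big).$$

Then $E[X_N]=\psi_N(G)X_0$. Moreover,

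$$|\psi_N(\gamma)-1|\le N\gamma\max(1,\gamma-1)^{N-1}\quad\text{for }\gamma\ge0,$$

and $\psi_N(\gamma)\ge\exp(-3N\gamma)$ for $0\le\gamma\le1/4$.

*Proof.* By (7), $E[Y_t]=\frac12(E[X_t]+E[X_{t-1}])$, where $X_{-1}=X_0$. This gives the formula for the mean.

Let $a=|1-\gamma/2|+\gamma/2=\max(1,\gamma-1)$. Induction gives $|\psi_t|\le a^t$ for $t\ge0$. Hence $|\psi_{t+1}-\psi_t|\le\gamma a^t$, and summing proves the first inequality.

For $\gamma\le1/4$, we claim that $\psi_t\ge(1-2\gamma)\psi_{t-1}>0$. This holds for $t=0$. If it holds for $t$, then $\psi_{t-1}\le2\psi_t$, and the recursion gives it for $t+1$. Finally, $1-2\gamma\ge\exp(-3\gamma)$ on $[0,1/4]$. ∎

The next lemma quantifies the feedback loop, whose gain is at least $\Gamma$.

**Lemma 4.2.** We have $\|X_N\|_{L^2}\ge R^{-2}\,\Gamma^{N-1}\|GX_0\|$.

*Proof.* Let $t\ge1$. Averaging over $\xi_t$ in (7) gives $E\|Y_t-w\|^2\ge\frac14E\|QU_{t-1}\|^2$. Therefore

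$$E\|QG\zeta_t\|^2\ge\nu\|QG\|_F^2\,E\|Y_t-w\|^2\ge\Gamma^2E\|QU_{t-1}\|^2.$$

Since $\zeta_t$ is conditionally centered, both $E\|QU_t\|^2$ and $E\|QX_{t+1}\|^2$ are at least $E\|QG\zeta_t\|^2$. Also $E\|QU_0\|^2\ge\|QGX_0\|^2$. It follows that

$$\|QX_N\|_{L^2}\ge\Gamma^{N-1}\|QGX_0\|.$$

Now apply Lemma 3.1(1) to both sides. ∎

For the upper bound we need an estimate on a scalar recursion with delays.

**Lemma 4.3.** Let $0<\eta\tau\le1/100$, $q=1-\eta/2$ and $c\in\{0,1\}$. Suppose that real sequences satisfy $y_0=1$, $y_{i+1}=y_i-\eta\hat y_i$ and

$$|y_i-\hat y_i|\le c\,\mathbf 1_{i<\tau}+\eta\sum_{j=\max(0,i-\tau)}^{i-1}|\hat y_j|.$$

Then $|\hat y_i-(1-\eta)^i|\le c\,\mathbf 1_{i<\tau}+14\eta\tau q^i$ for all $i\ge0$.

*Proof.* Note that $q^{-\tau}\le1.01$. Suppose that the claim holds for all $j<i$. Then $|\hat y_j|\le3q^j$ for $j<i$. So $r_j=y_j-\hat y_j$ satisfies

$$|r_j|\le c\,\mathbf 1_{j<\tau}+4\eta\tau q^j\qquad(j\le i).$$

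Since $y_{j+1}=(1-\eta)y_j+\eta r_j$, we obtain

$$|y_i-(1-\eta)^i|\le\eta\sum_{j<i}(1-\eta)^{i-1-j}|r_j|\le\eta\tau q^{i-\tau}+8\eta\tau q^i\le10\eta\tau q^i.$$

Adding the bound on $|r_i|$ completes the induction. ∎

We can now bound the distance that the mean travels in one epoch, measured after applying $Q$. The constant does not depend on $G$. Put

$$\omega=(\sigma_1R^3)^{1/(2L)},$$

so that $\omega\le2$ whenever $L\ge\log_4(\sigma_1R^3)$.

**Theorem 4.4.** For every $G\succeq0$ and every snapshot $w$,

$$\|Q\,E[X_N-X_0]\|\le\frac{3N\omega}{\sqrt\nu}\big(\|X_0\|+\|X_N\|_{L^2}\big).$$

*Proof.* Let $p=E[X_N-X_0]$ and $a=\max(1,\Gamma/\omega)$. Then

$$\|p\|\le\|X_0\|+\|X_N\|_{L^2},\qquad \|QG\|\le2\Gamma/\sqrt\nu\le2a\omega/\sqrt\nu.$$

Let $\Pi$ be the spectral projector of $G$ for the eigenvalues larger than $1+a$. We can write $\Pi p=Gy$ with $\|y\|\le\|p\|/(1+a)$, so

$$\|Q\Pi p\|\le\frac{2\omega}{\sqrt\nu}\|p\|.$$

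By Lemma 4.1, $(I-\Pi)p=GWX_0$ for a matrix $W$ that commutes with $G$ and satisfies $\|W\|\le Na^{N-1}$. If $a=1$, then

$$\|Q(I-\Pi)p\|\le\|QG\|\,\|W\|\,\|X_0\|\le\frac{2N\omega}{\sqrt\nu}\|X_0\|.$$

If $a>1$, then $a=\Gamma/\omega$. Lemma 4.2 and the inequality $\omega^N\ge\sqrt\nu R^3$ give

$$\|Q(I-\Pi)p\|\le RNa^{N-1}\|GX_0\|\le NR^3\omega^{1-N}\|X_N\|_{L^2}\le\frac{N\omega}{\sqrt\nu}\|X_N\|_{L^2}.$$

In either case, add the two parts and use $2N+2\le3N$. ∎

**Theorem 4.5 (Main theorem).** Let $P$ be even and $L\ge1$. There are a starting point and a relay schedule, both independent of the rule, such that every rule satisfies

$$\sum_{j=0}^{k-1}\big(\sqrt{e_j}+\sqrt{e_{j+1}}\big)\ge\frac{\sigma_1R}{5\omega L\sqrt P}\big(1-\sqrt{e_k}\big)\qquad\text{for all }k\ge1.\tag{8}$$

In particular, the following hold.

1. If $e_j\le B$ for all $j\le k$ and $e_k\le1/4$, then the number of updates satisfies
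$$kLP\ge\frac{\sigma_1R\sqrt P}{20\,\omega\sqrt B}.$$
2. If $e_k\le B\theta^k$ for all $k$, where $0<\theta<1$, then
$$1-\theta\le\frac{20\,\omega L\sqrt{BP}}{\sigma_1R}.$$

*Proof.* Choose $J$ with $\|Q\|=R$, and choose a unit vector $z_0$ with $\|Qz_0\|=R$. We may assume that $e_1,\dots,e_k$ are finite. Apply Theorem 4.4 conditionally in epoch $j$ and take expectations. Jensen's inequality gives

$$\|Q\,E[z_{j+1}-z_j]\|\le\frac{3N\omega}{\sqrt\nu}\big(\sqrt{e_j}+\sqrt{e_{j+1}}\big).$$

On the other hand, $\|Q\,E[z_k-z_0]\|\ge R-R\sqrt{e_k}$. Summing over $j$ proves (8), because $3N/\sqrt\nu=3\sqrt2\,L\sqrt P/\sigma_1$.

In case 1, the left side of (8) is at most $2k\sqrt B$. In case 2, it is at most $2\sqrt B/(1-\sqrt\theta)\le4\sqrt B/(1-\theta)$, and we let $k\to\infty$. ∎

For fixed or accurate preconditioners, we need no bound on the intermediate errors. We can also replace $R$ by the larger quantity $\sqrt\Phi$.

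**Theorem 4.6.** Let $P$ be even, let $\chi\ge1$, and put $T=\sigma_1\sqrt{P\Phi}$. Suppose that $T\ge12\chi P$ and $L\ge\log_4(R^2T/P)$. There is a relay schedule with the following properties.

1. If a rule always chooses $H_k\succ0$ with $\kappa(A^{1/2}H_kA^{1/2})\le\chi$, then $e_k\ge\exp(-34\chi kLP/T)$ from every $z_0\ne x^*$.
2. If $\eta_kH_k$ is any fixed positive semidefinite matrix, there is a starting point from which $e_k\ge\exp(-34kLP/T)$ for all $k$.
3. If $H_k=A^{-1}$ and $\eta_k\ge6/T$ for all $k$, then $e_k\ge2^k$ from every $z_0\ne x^*$.

*Proof.* Choose $J$ with $\|Q\|_F^2=\Phi$, and put

$$\gamma_*=\frac4{\sqrt{\nu\Phi}}=\frac{2\sqrt2\,P}{T}.$$

Then $\chi\gamma_*\le1/4$ and $6N\gamma_*\le34LP/T$.

If $\lambda_{\min}(G)\ge\gamma_*$, then $\Gamma\ge\frac12\sqrt{\nu\Phi}\,\gamma_*=2$. Lemma 4.2 and the condition on $L$ give

$$\|X_N\|_{L^2}\ge R^{-2}2^{2L-1}\gamma_*\|X_0\|\ge\sqrt2\,\|X_0\|.\tag{9}$$

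This proves part 3, where $G=\frac12P\eta_kI\succeq\gamma_*I$.

For part 1, it remains to consider an epoch with $\lambda_{\min}(G)<\gamma_*$. In that epoch $\lambda_{\max}(G)\le\chi\gamma_*$, so Lemma 4.1 gives

$$E\|X_N\|^2\ge\|E[X_N]\|^2\ge\exp(-6N\chi\gamma_*)\|X_0\|^2.$$

By (9), the same lower bound on $E\|X_N\|^2$ holds in all other epochs. Iterating conditional expectations proves part 1.

In part 2, the matrix $G$ is fixed. If $\lambda_{\min}(G)\ge\gamma_*$, use (9). Otherwise start at an eigenvector for $\gamma=\lambda_{\min}(G)$. Then $E[z_k]=\psi_N(\gamma)^kz_0$, and Lemma 4.1 gives $e_k\ge\exp(-6Nk\gamma_*)$. ∎

The matching upper bound uses the fact that, for the exact inverse Hessian, the noiseless dynamics act on each coordinate separately.

**Theorem 4.7.** Let $H_k=A^{-1}$, let the step size be a constant $\eta$, and use the snapshots (2). For every schedule with delay at most $\tau\le LP$, if

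$$\eta\le\frac1{100\,\big(K+\sigma_2^2d+\sigma_2\sqrt{\tau\Phi}\big)},$$

then

$$e_k\le\big(4+\tau/\sigma_2^2\big)(1-\eta/2)^{kLP}.$$

With the lock, the condition $\eta\le1/(150(K+\sigma_2^2d))$ suffices, and it gives $e_k\le3(1-\eta/2)^{kLP}$.

*Proof.* We use the original coordinates, translated so that $x^*=0$, and we condition on the schedule. Equation (1) reads

$$\Delta_t=-\eta\hat x_t+\varepsilon_t,\qquad \varepsilon_t=-\eta A^{-1}(A_{S_t}-A)(\hat x_t-w),$$

where $w$ is the current snapshot. The $\varepsilon_t$ are martingale differences. For a deterministic matrix $\Lambda$, write $\widetilde\Lambda=A^{1/2}\Lambda A^{-1/2}$. Assumption 2 gives

$$E\|\Lambda\varepsilon_t\|_A^2\le\eta^2\sigma_2^2\|\widetilde\Lambda\|_F^2\,E\|\hat x_t-w\|_A^2.\tag{10}$$

Regard the $\varepsilon_t$ as inputs to (3). This linear system has diagonal coefficients, so

$$\hat x_t=\Lambda_tz_0+\sum_{j<t}\Lambda_{t,j}\varepsilon_j$$

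for deterministic diagonal matrices $\Lambda_t$ and $\Lambda_{t,j}$. Lemma 4.3 applies to each diagonal entry of $\Lambda_t$, with $c=0$ and $i=t$. It applies to each diagonal entry of $\Lambda_{t,j}$, with $c=1$ and $i=t-j-1$. Put $q=1-\eta/2$. Lemma 3.1(2) yields

$$\|\widetilde\Lambda_t\|\le(1+14\eta\tau R)q^t,\qquad \|\widetilde\Lambda_{t,j}\|_F\le q^i\sqrt d+\big(\mathbf 1_{i<\tau}+14\eta\tau q^i\big)\sqrt\Phi.$$

Since $\eta\tau\le1/100$, it follows that

$$\sum_{j<t}q^{j-t}\|\widetilde\Lambda_{t,j}\|_F^2\le\frac6{q\eta}\big(d+196\eta^2\tau^2\Phi\big)+3.03\,\tau\Phi\le\frac{7d}\eta+15\tau\Phi.\tag{11}$$

Let $C=2(1+14\eta\tau R)^2\|z_0\|_A^2$. We prove by induction that $E\|\hat x_t\|_A^2\le Cq^t$. The first read of an epoch misses nothing, so $z_k=\hat x_{kLP}$. Hence the snapshot used in update $j$ equals $\hat x_{j'}$ for some $j-K<j'\le j$. As $q^{-K}\le1.01$, the induction hypothesis gives $E\|\hat x_j-w\|_A^2\le5Cq^j$ for $j<t$. By orthogonality of martingale differences, (10) and (11),

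$$E\|\hat x_t\|_A^2\le\tfrac12Cq^{2t}+5\sigma_2^2\big(7\eta d+15\eta^2\tau\Phi\big)Cq^t\le Cq^t.$$

This closes the induction. Finally, $R\le\sqrt\Phi$ implies $\eta\tau R\le\sqrt\tau/(100\sigma_2)$, so $2(1+14\eta\tau R)^2\le4+\tau/\sigma_2^2$.

With the lock, all the matrices $\Lambda_t$ and $\Lambda_{t,j}$ are multiples of $I$. The same proof then applies with $R$ replaced by $1$ and $\Phi$ by $d$. It remains to note that $\sigma_2\sqrt{\tau d}\le\frac12(K+\sigma_2^2d)$ and $2(1.14)^2<3$. ∎

**Corollary 4.8.** Let $P$ be even, use the snapshots (2), and put $T=\sigma_1\sqrt{P\Phi}$. Suppose that

$$\sigma_2\le2\sigma_1,\qquad T\ge12(K+\sigma_2^2d),\qquad L\ge\log_4(R^2T/P).$$

For a fixed pair $(\eta,H)$, let $r(\eta,H)$ be the infimum of $\liminf_{k}\big(-\log e_k\big)/(kLP)$ over starting points and schedules with delay at most $P-1$. Then

$$\frac1{420\,T}\le\sup_{\eta>0,\;H\succeq0}r(\eta,H)\le\frac{34}T.$$

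*Proof.* For the left inequality, apply Theorem 4.7 with $\eta=1/(210T)$. For the right one, apply Theorem 4.6(2) with $\chi=1$. ∎

**Corollary 4.9.** For every $\kappa\ge1$, there is an average of 36 strongly convex quadratics on $\mathbb R^2$, with $\kappa(A)=\kappa$, for which the following hold. Let $b=m=1$, let $P$ be even, and let $L\ge1$.

1. With the lock, the choice $H_k=A^{-1}$ with a suitable step size gives $e_k\le3\exp(-k/450)$ on every schedule.
2. Without the lock, there are a starting point and a schedule on which every rule that keeps $e_j\le B$ needs at least
$$\frac{\kappa^{1/2-3/(4L)}}{40L\sqrt{BP}}$$
epochs to reach $e_k\le1/4$.

*Proof.* Use (6) with

$$A=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad \rho=\frac{\kappa-1}{\kappa+1}.\tag{12}$$

Then $R=\sqrt\kappa$ by (5), and $\sigma_1=\sigma_2^2=1/2$. Apply Theorem 4.7 with $\eta=1/(150(LP+1))$, and Theorem 4.5(1) with $\omega\le\kappa^{3/(4L)}$. ∎

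**Remark 4.10 (Sharpness).** Fix $d,P,m,\sigma_1,\sigma_2$ and $B\ge4+P/\sigma_2^2$. Take $L=\lceil\log_4(\sigma_1R^3)\rceil$ and let $R\to\infty$. Theorem 4.7 reaches $e_k\le1/4$ in $O(R)$ updates while keeping $e_j\le B$. Thus the order $R$ in the main theorem is optimal. With the lock, the same task takes $O(\log R)$ updates.

**Remark 4.11 (Consequence for L-BFGS).** For the matrices generated by AsySQN, Theorem 4.5 gives an alternative: convergence is slow, or the expected error is large at the end of some epoch. We do not exclude the second case, and we do not claim that the dependence on $B$ is optimal. Our upper bounds concern the exact inverse Hessian, not L-BFGS.

**Remark 4.12 (Role of the lock).** The analysis uses the lock only to make reads consistent. Any other mechanism that ensures $D_{t,j}\in\{0,I\}$ with bounded delay has the same guarantee. The lower bounds concern worst-case schedules and do not estimate how often these occur on a given machine.

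## 5. Examples

### 5.1 Divergence on every sample path

Growth in expectation could be caused by rare events. The following example diverges on every run, although both component Hessians lie between $\frac12A$ and $\frac32A$.

**Proposition 5.1.** Let $0<\eta\le1$, and let $A$ be the matrix (12) with $R=\sqrt\kappa\ge400/\eta^2$. Take $J=\operatorname{diag}(1,-1)$ and the vectors $u,v$ of Lemma 3.1(3). In normalized coordinates, let $f_1,f_2$ have Hessians $I\pm\frac12(uv^T+vu^T)$, and let $z_0=v$. Use $P=2$, $b=m=1$, any $L\ge1$, step size $\eta$ and $H_k=A^{-1}$. Then $\|z_k\|\ge76^k$ for all samples and all signs in the relay schedule.

*Proof.* Write $|x|_\infty=\max(|u^Tx|,|v^Tx|)$. Suppose that an epoch starts with $|X_0|_\infty\le4|v^TX_0|$. Put

$$g=\eta R,\qquad \alpha_t=|v^TU_t|,\qquad M_t=|X_0|_\infty+\sum_{j\le t}|U_j|_\infty.$$

We show by induction that $\eta M_t\le8\alpha_t$. This holds for $t=0$, because $U_0=-\eta X_0$.

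For $t\ge1$, equation (7) gives $Y_t=\pm\frac12R\alpha_{t-1}u+r$ with $|r|_\infty\le M_{t-1}$. The snapshot is $X_0$, so

$$U_t=\pm\tfrac12g\,\alpha_{t-1}\big(u\pm\tfrac12v\big)+r',\qquad |r'|_\infty\le2\eta M_{t-1}\le16\alpha_{t-1}.$$

Since $g\ge400/\eta\ge400$, we obtain

$$\alpha_t\ge0.21g\,\alpha_{t-1},\qquad |U_t|_\infty\le0.54g\,\alpha_{t-1},\qquad M_{t-1}\le0.02g\,\alpha_{t-1}.$$

Hence $M_t\le0.56g\,\alpha_{t-1}\le3\alpha_t$, which closes the induction.

At $t=N-1$, these estimates give $|v^TX_N|\ge0.19g\,\alpha_{N-2}$ and $|X_N|_\infty\le4|v^TX_N|$. So the starting condition holds again in the next epoch. Moreover $\alpha_{N-2}\ge\alpha_0=\eta|v^TX_0|$, and therefore $|v^TX_N|\ge76|v^TX_0|$. ∎

With the lock, Theorem 4.7 applies to this problem with $\sigma_2=1/2$. It gives convergence with a step size that does not depend on $\kappa$.

### 5.2 Exact gradients with an inexact matrix

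The bounds of Section 4 weaken as the batch grows. A small error in the preconditioner, however, can drive the same loop without any sampling noise.

**Proposition 5.2.** Suppose that Assumption 1 holds, $R>1$ and $P$ is even. Let $0<\delta<1$ and $L\ge\log_4(\delta R)$. There are a matrix $H$ with

$$(1-\delta)A^{-1}\preceq H\preceq(1+\delta)A^{-1},$$

a starting point and a relay schedule such that $e_k\ge4^k$ for every constant step size $\eta\ge8/(\delta PR)$. This includes the case of exact gradients.

*Proof.* Take $Q,u,v$ from Lemma 3.1(3). Let $A^{1/2}HA^{1/2}=I+\delta(uv^T+vu^T)$ and $z_0=v$. By (7), the vectors $V_t=E[\xi_1\cdots\xi_tU_t]$ satisfy $V_0=-GX_0$ and $V_t=-\frac12GQV_{t-1}$. Since $X_{N-1}$ is independent of $\xi_{N-1}$ and $N$ is even,

$$E[\xi_1\cdots\xi_{N-1}X_N]=WX_0,\qquad W=(GQ/2)^{N-1}G.$$

If $\pi_k$ is the product of all signs in the first $k$ epochs, then $E[\pi_kz_k]=W^kv$.

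The matrices $G$ and $Q$ preserve the span of $u,v$ and have nonnegative entries in this basis. With $\gamma=\eta P/2\ge4/(\delta R)$, it follows that

$$v^TWv\ge(\gamma\delta R/2)^{N-1}\gamma\ge2,\qquad \sqrt{e_k}\ge v^TW^kv\ge2^k.\qquad∎$$

### 5.3 Two covariance models

Consider features with Gaussian moments. For autoregressive features, $A_{ij}=\rho^{|i-j|}$ with $0<\rho<1$, the matrix $A^{-1}$ is tridiagonal with off-diagonal entries $-\rho/(1-\rho^2)$. Each sign change along the diagonal of $J$ adds $4\rho^2/(1-\rho^2)$ to $\operatorname{tr}(JAJA^{-1})$. Hence

$$\Phi=d+\frac{4(d-1)\rho^2}{1-\rho^2}.$$

For $d\ge2$ and under the conditions of Corollary 4.8, the optimal cost has order $\sqrt{Pd/(b(1-\rho))}$ as $\rho\to1$.

In contrast, let $A=I+3\cdot\mathbf 1\mathbf 1^T$, which has condition number $3d+1$. Since $A^{-1}\preceq I$, we have $\Phi\le\operatorname{tr}A=4d$. Theorem 4.7 then gives the same asymptotic rate with and without the lock, up to a constant. A large condition number alone therefore does not make the lock necessary.

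## 6. Conclusion

We have studied the removal of the lock from AsySQN on quadratic finite sums with nondegenerate sampling noise. Under a worst-case schedule and epochs of logarithmic length, no rule for choosing the preconditioner avoids a cost of order $R(A)$ while keeping its expected error bounded. This cost can be as large as $\sqrt\kappa$. Among fixed preconditioners, in the regime of Corollary 4.8, the inverse Hessian is optimal up to a constant, and its rate is set by the canonical correlations of the features. Two questions remain open: the exact lock-free rate of the L-BFGS rule itself, and the corresponding theory for non-quadratic losses.
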